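# Exact efficiency of density estimation from one fuzzy membership bit per observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent observations on the $d$-dimensional torus answers one randomized yes/no question, the randomization being known to the statistician. A density in a Sobolev ball is estimated under integrated squared loss. For a known ball we find the exact asymptotic minimax risk over all sequential choices of the questions. It equals the Fisher information trace bound for $\eta n$ observations, where $\eta$ is given by a variational problem, $8/\pi^2\le\eta<1$, and $\eta\to8/\pi^2$ as $d\to\infty$. This limit rests on a sharp inequality: no indicator function on the torus has more than $8/\pi^2$ of its variance in one eigenspace of the Laplacian. For unknown smoothness and questions fixed in advance, we determine in closed form which continuous efficiency profiles are attainable. The best constant profile is $4/(\log2\cdot\log n)$ in every dimension. All attainable profiles are reached by fuzzy neighborhoods with random centers and bandwidths, for any monotone, compactly supported thinning function tending to one at the origin.

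*Key words and phrases.* Density estimation, fuzzy set, communication constraint, Pinsker constant, adaptation, Laplace eigenfunction.

## 1 Introduction

Falk and Liese (1998) estimated a density at a point from a randomly thinned sample, and proved efficiency among estimators based on the selected points. Fajardo, Ríos and Rodríguez (2012) realized the thinning through the bits $\mathbb 1\{V_i\le\varphi((X_i-x_0)/b_n)\}$, with uniform marks $V_i$, and obtained pointwise and uniform convergence. Fajardo (2014) studied the integrated risk. At a fixed point this estimator needs one bit per observation, but to draw the whole curve it questions each observation again at every $x_0$.

Estimation of the whole curve from a few bits per observation has been studied in information theory. In dimension one, Barnes, Han and Özgür (2020) found the minimax rate on Hölder classes by bounding the trace of the Fisher information. Acharya et al. (2021) treated Besov classes and gave a noninteractive adaptive procedure that is optimal up to a power of $\log n$. Under privacy constraints, Cai, Chakraborty and Vuursteen (2025) obtained logarithmic costs of adaptation, and Liu, Chang and Hu (2026) derived sharp rates from an information budget shared between resolutions. These results concern orders of magnitude. Exact constants are known for uncompressed data (Pinsker, 1980; Efromovich and Pinsker, 1982), and in Gaussian noise when one encoder sees all the data (Zhu and Lafferty, 2018).

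Here we ask the efficiency question for the whole density: if each observation answers one membership question, what is the least possible risk, and do fuzzy neighborhoods attain it? For periodic Sobolev classes and integrated squared loss, the answer has two parts.

When the class is known, the exact risk is governed by the power spectra of random sets, and the trace bound is never attained. We have no closed form for the resulting efficiency in a fixed dimension, but we prove that it tends to $8/\pi^2$ as the dimension grows. In this limit parallel stripes are optimal questions, while the efficiency of neighborhoods tends to zero. The main step is a sharp, dimension-free inequality for sets of arbitrary measure.

When the smoothness is unknown and the questions are fixed in advance, we solve the problem in closed form in every dimension. In this case fuzzy neighborhoods are exactly optimal.

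Section 2 introduces the schemes and the estimator. Section 3 states Theorems 1, 2 and 3, whose proofs are in the Appendix.

## 2 Fuzzy set estimator with one question per observation

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $e_k(x)=e^{2\pi ik\cdot x}$ and $f_k=\int f\bar e_k$. Unless stated otherwise, $k$ ranges over $\mathbb Z^d\setminus\{0\}$. The volume of the Euclidean unit ball is $\omega_d$.

**Definition 1.** A *scheme* consists of a random element $\xi$, independent of the sample, and jointly measurable sets $A_i=A_i(\xi,U_1,\dots,U_{i-1})\subset\mathbb T^d$, called questions. The answers are $U_i=\mathbb 1_{A_i}(X_i)$. An *estimator* is a measurable function of $(\xi,U_1,\dots,U_n)$ with values in $L^2$. The scheme has *one round* if the $A_i$ depend on $\xi$ only.

**Remark 1.** A fuzzy question with membership function $\varphi_i$ and uniform mark $V_i$ is the set $\{\varphi_i\ge V_i\}$, with $V_i$ included in $\xi$. Our lower bounds therefore cover all randomized one-bit answers, whether or not the marks are disclosed. Our upper bounds use $\xi$.

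For a set $A$ of measure $|A|$, put

$$\hat A(k)=\int_A\bar e_k,\qquad w_A(k)=\frac{|\hat A(k)|^2}{|A|(1-|A|)},$$

with the convention $0/0=0$. The *spectrum* of a random set $A$ is $w=\mathbb E[w_A]$. The collection $\mathcal W$ of all spectra is convex. Its members are even and satisfy $\sum_kw(k)\le1$, by Parseval's identity. We use the Pinsker weights

$$\lambda_k=\lambda_k^W=\Lambda(k/W),\qquad\Lambda(x)=(1-|x|^\beta)_+ .$$

**Definition 2.** Let $A$ be a random set whose spectrum $w$ is positive on $0<|k|<W$. Let the $A_i$ be independent copies of $A+T$, where $T$ is uniform on $\mathbb T^d$ and independent of $A$. Define

$$Z_{ik}=\frac{(U_i-|A_i|)\,\hat A_i(k)}{|A_i|(1-|A_i|)\,w(k)},\qquad \hat f_n=1+\sum_k\lambda_k\Big(\frac1n\sum_{i=1}^nZ_{ik}\Big)e_k .$$

The *fuzzy set scheme* with thinning function $\varphi$ is the case

$$U_i=\mathbb 1\{V_i\le\varphi(\operatorname{dist}(X_i,T_i)/b_i)\},$$

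with independent uniform marks $V_i$, uniform centers $T_i$ and identically distributed bandwidths $b_i$.

**Remark 2.** We have $\widehat{A+T}(k)=\hat A(k)\bar e_k(T)$ and $\int_{A+T}f=|A|+\sum_kf_k\overline{\hat A(k)}e_k(T)$. Averaging over $T$ gives $\mathbb E[Z_{ik}]=f_k$. It also shows that, given the unshifted set $A$, the answer is Bernoulli with mean $|A|$, whatever $f$ is. Hence $\mathbb E|Z_{ik}|^2=1/w(k)$, and

$$\mathbb E\|\hat f_n-f\|_2^2\le\sum_k(1-\lambda_k)^2|f_k|^2+\frac1n\sum_k\frac{\lambda_k^2}{w(k)}. \tag{2.1}$$

## 3 Main results

Limits in $n$ are taken with $d$ fixed. The smoothness condition is the following.

(C1) For some $\beta,Q>0$, the density belongs to $\mathcal F(\beta,Q)$, the set of densities with $\sum_k|k|^{2\beta}|f_k|^2\le Q$.

Write $\mathcal R_{\beta,Q}(\hat f)=\sup_{f\in\mathcal F(\beta,Q)}\mathbb E_f\|\hat f-f\|_2^2$. For $m>0$, let

$$\begin{aligned}\Psi_{\beta,Q}(m)&=\min_{W>0}\Big\{QW^{-2\beta}+\Big(\frac{\beta\omega_d}{\beta+d}\Big)^2\frac{W^{2d}}m\Big\}\\&=\frac{\beta+d}{d}\,Q^{d/(\beta+d)}\Big(\frac{\beta d\,\omega_d^2}{(\beta+d)^2\,m}\Big)^{\beta/(\beta+d)}.\end{aligned} \tag{3.1}$$

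**Theorem 1.** *Under condition* (C1), *the limit*

$$\eta=\eta(\beta,d)=\lim_{W\to\infty}\ \sup_{w\in\mathcal W}\frac{(\sum_k\lambda_k^W)^2}{\sum_k(\lambda_k^W)^2/w(k)}$$

*exists, and $8/\pi^2\le\eta<1$. The infimum over all schemes and estimators satisfies*

$$\inf\mathcal R_{\beta,Q}(\hat f)=(1+o(1))\,\Psi_{\beta,Q}(\eta n).$$

*It is attained asymptotically in one round by the estimator of Definition 2, for a suitable random set.*

If the trace constraint $\sum w(k)\le1$ were the only restriction on spectra, $\eta$ would equal one. Thus $\eta$ is the efficiency, in sample size, relative to the trace bound. The value $8/\pi^2$ is achieved by randomly chosen stripes $\{x:\cos(2\pi k\cdot x)\ge0\}$. The next result shows that nothing does better as $d\to\infty$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $d\ge1$, every measurable $A\subset\mathbb T^d$, every $W>0$ and every $0\le\delta<1$,*

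$$\sum_{(1-\delta)W\le|k|\le W}|\hat A(k)|^2\le\Big(\frac8{\pi^2}+C\delta\Big)|A|(1-|A|). \tag{3.2}$$

*For $\delta=0$, stripes of frequency $W$ give equality. Moreover, for all $\beta>0$ and $d\ge1$,*

$$\frac8{\pi^2}\le\eta(\beta,d)\le\frac8{\pi^2}+C\,\frac{\log(2d)}d. \tag{3.3}$$

For unknown smoothness we need two further conditions.

(C2) The function $\varphi:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $[1,\infty)$, and satisfies $\varphi(0+)=1$.

(C3) The set $I\subset(0,\infty)$ is an open interval and $h:I\to(0,\infty)$ is continuous.

We ask when the efficiency $h(\beta)/\log n$ can be achieved for all $\beta\in I$ at once, that is, when

$$\limsup_{n\to\infty}\frac{\mathcal R_{\beta,Q}(\hat f_n)}{\Psi_{\beta,Q}(h(\beta)\,n/\log n)}\le1\qquad\text{for every }\beta\in I. \tag{3.4}$$

**Theorem 3.** *Assume* (C1)–(C3), *and consider the inequality*

$$\int_I\frac{d\,h(\beta)}{4(\beta+d)(\beta+2d)}\,\mathrm d\beta\le1. \tag{3.5}$$

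(a) *Suppose that* (3.4) *holds for some $Q$, with one-round schemes that do not depend on $\beta$. Then* (3.5) *holds. This is so even if the estimators depend on $\beta$.*

(b) *Suppose that* (3.5) *holds. Then the fuzzy set scheme with thinning function $\varphi$ and the bandwidth law* (A.11) *admits an estimator, depending on neither $\beta$ nor $Q$, that satisfies* (3.4) *for every $Q>0$.*

*In particular, the largest attainable constant profile on $I=(0,\infty)$ is $h=4/\log2$.*

**Remark 3.** Fajardo, Ríos and Rodríguez (2012) noted that the variance in their limit law does not involve $\varphi$. Theorem 3 is a minimax counterpart of this observation, since every thinning function satisfying (C2) is exactly optimal. For known smoothness the situation is different. Any scheme whose questions are balls of radius at most $1/4$ has maximal risk at least $(1-o(1))\Psi_{\beta,Q}(6d^{-2/3}n)$. This is proved at the end of the Appendix.

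## Appendix: Proofs

The constants $C$ and $c_0$ are positive and may change between lines. They are absolute in the proof of Theorem 2, and elsewhere may depend on the fixed parameters. We write $\Psi=\Psi_{\beta,Q}$.

We begin with a lower bound. The use of the van Trees inequality for Pinsker-type bounds goes back to Belitser and Levit (1995), and its use for quantized samples to Barnes, Han and Özgür (2020).

**Lemma 1.** *Let $W=W_n\to\infty$, and let $a=a_n$ be even, with*

$$a(k)\ge c_0W^{2\beta+d}\quad(0<|k|<W),\qquad W^{2\beta}\sum_k\frac{\lambda_k(1-\lambda_k)}{a(k)}\to Q .$$

*Fix $\gamma\in(0,1)$. For all large $n$, every scheme and estimator satisfy*

$$\mathcal R_{\beta,Q}(\hat f)\ge\gamma^3\Big\{\sum_k\frac{\lambda_k}{a(k)}+\sum_k\frac{\lambda_k^2}{a(k)^2}\big(a(k)-n\bar w(k)\big)\Big\}. \tag{A.1}$$

*Here $\bar w=n^{-1}\sum_i\mathbb E[w_{A_i}]\in\mathcal W$, with the expectation taken under a certain prior on $f$. For a one-round scheme, $\bar w$ does not depend on the prior.*

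**Proof.** For $0<|k|<W$, put $s_k^2=\lambda_k/((1-\lambda_k)a(k))$. Since $1-\lambda_k=(|k|/W)^\beta$,

$$\sum|k|^{2\beta}s_k^2\to Q,\qquad\max|k|^{2\beta}s_k^2\le CW^{-d},\qquad\sum s_k^2\le CW^{-\beta}. \tag{A.2}$$

The functions $\psi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$ are orthonormal. For a real vector $z$, define $f^z=1+\gamma\sum s_kz_k\psi_k$ and the norm

$$\|z\|_\circ=\max\Big\{\gamma\Big(Q^{-1}\sum|k|^{2\beta}s_k^2z_k^2\Big)^{1/2},\ \frac{\|f^z-1\|_\infty}{1-\gamma}\Big\}.$$

If $\|z\|_\circ\le1$, then $f^z\in\mathcal F(\beta,Q)$ and $f^z\ge\gamma$. By (A.2), the Euclidean Lipschitz constant of this norm tends to zero.

Let $z$ be standard Gaussian. The first term of the maximum tends to $\gamma$ in probability, by Chebyshev's inequality. The second has expectation $O((W^{-\beta}\log W)^{1/2})$, because the supremum norm of a trigonometric polynomial of degree $W$ is at most twice its maximum modulus on a grid of $CW^d$ points.

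Let $\chi(z)$ be the continuous function of $\|z\|_\circ$ that equals one up to $(1+\gamma)/2$, vanishes from one on, and is linear in between. Take the prior proportional to $\chi^2$ times the Gaussian density. Its Fisher information in coordinate $k$ is the ratio of Gaussian expectations

$$\mathbb E[(2\partial_k\chi-z_k\chi)^2]/\mathbb E[\chi^2]\le1+o(1),$$

uniformly in $k$.

Given $\xi$, the likelihood of the answers is a polynomial in $z$, and the successive scores are martingale differences. Since $f^z\ge\gamma$, the prior mean of the Fisher information about $z_k$ is at most $s_k^2\mathcal I_k$, where

$$\mathcal I_k=\sum_i\mathbb E\Big[\frac{(\int_{A_i}\psi_k)^2}{|A_i|(1-|A_i|)}\Big],\qquad\mathcal I_k+\mathcal I_{-k}=2n\bar w(k).$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $z_k$ below by the reciprocal of the sum of these two informations. Pairing $k$ with $-k$ and using convexity, we obtain for large $n$

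$$\mathcal R_{\beta,Q}(\hat f)\ge\gamma^3\sum_{0<|k|<W}\frac1{n\bar w(k)+s_k^{-2}}.$$

Now apply $1/y\ge2x-x^2y$ to each term, with $x=\lambda_k/a(k)$. □

**Proof of Theorem 1.** For an even, nonnegative, finitely supported sequence $\mu$, put

$$N(\mu)=\inf_{w\in\mathcal W}\Big(\sum_k\mu_k^2/w(k)\Big)^{1/2}.$$

This functional is monotone. It is also subadditive: if $w_1,w_2$ give the values $N_1,N_2$ for two sequences, use $(N_1w_1+N_2w_2)/(N_1+N_2)$ for their sum and apply the Cauchy–Schwarz inequality.

The stripes $A=\{\cos(2\pi k\cdot x)\ge0\}$ have $w_A(\pm k)=4/\pi^2$. Drawing $k$ with probability proportional to $\mu_k$ gives a spectrum with $w(k)\ge(8/\pi^2)\mu_k/\sum_j\mu_j$. Together with $\sum w(k)\le1$, this yields

$$\sum\mu_k\le N(\mu)\le\frac\pi{\sqrt8}\sum\mu_k. \tag{A.3}$$

*Existence of the limit.* Let $A$ have spectrum $w$, and let $M$ be a positive integer. With independent uniform shifts $T_l$, $l\in\{0,\dots,M-1\}^d$, define

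$$A'=\{x\in[0,1)^d:Mx+T_{\lfloor Mx\rfloor}\in A\}.$$

Then $|A'|=|A|$. Given $A$, the $M^d$ cubes make independent centered contributions to each Fourier coefficient of $\mathbb 1_{A'}-|A|$. Adding their variances shows that $A'$ has spectrum

$$w'(j)=M^{-d}\sum_kw(k)K(j/M-k),\qquad K(x)=\prod_{l=1}^d\Big(\frac{\sin\pi x_l}{\pi x_l}\Big)^2 .$$

We have $\sum_{k\in\mathbb Z^d}K(x-k)=1$, and hence $\sum_{j\in\mathbb Z^d}K(j/M-k)=M^d$. For $0<|j|<MW$, put $\mu_j=\sum_k\lambda_k^WK(j/M-k)$. By Cauchy–Schwarz,

$$\frac{\mu_j^2}{w'(j)}\le M^d\sum_kK(j/M-k)\frac{(\lambda_k^W)^2}{w(k)}.$$

Summing over $j$ gives $N(\mu)\le M^dN(\lambda^W)$.

The function $\Lambda$ is uniformly continuous, and $\sum_{|k-x|>r}K(x-k)\le C/r$ uniformly in $x$. The term $k=0$, omitted from $\mu_j$, has total mass at most $M^d$. Therefore $\sum_j(\lambda_j^{MW}-\mu_j)_+\le\epsilon(W)(MW)^d$, where $\epsilon(W)\to0$ and does not depend on $M$. By subadditivity and (A.3),

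$$\frac{N(\lambda^{MW})}{(MW)^d}\le\frac{N(\lambda^W)}{W^d}+C\epsilon(W).$$

Since $N(\lambda^W)$ increases with $W$, letting $M\to\infty$ and then $W\to\infty$ shows that $N(\lambda^W)/W^d$ converges. Also $\sum\lambda_k^W\sim\beta\omega_dW^d/(\beta+d)$. So $\eta$ exists, and (A.3) places it in $[8/\pi^2,1]$.

*Upper bound.* The bias term in (2.1) is at most $QW^{-2\beta}$. Take the minimizer $W$ in (3.1) for $m=\eta n$, and a spectrum that nearly attains $N(\lambda^W)$. The risk is then at most $(1+o(1))\Psi(\eta n)$.

*Lower bound.* Fix $\epsilon\in(0,1)$. Put $W_0=n^{1/(2\beta+2d)}$ and $\delta=\epsilon W_0^{-d}$. Consider

$$F(W,w)=QW^{-2\beta}+\frac1n\sum_k\frac{(\lambda_k^W)^2}{w(k)+\delta}$$

for $W>0$ and $w$ in the pointwise closure of $\mathcal W$, which is compact and convex. By (A.3), $\inf F\le CW_0^{-2\beta}$. For large $W$, the sum in $F$ is at least $c_0W^{2d}/(1+\delta W^d)$. Hence $F$ has a minimizer $(W,w^*)$, and $c_0W_0\le W\le CW_0$ with constants free of $\epsilon$.

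Put $a=n(w^*+\delta)\ge\epsilon W_0^{2\beta+d}$. The function $F$ is continuously differentiable in $W$, and the first-order conditions are

$$\sum_k\frac{\lambda_k(1-\lambda_k)}{a(k)}=QW^{-2\beta},\qquad\sum_k\frac{\lambda_k^2}{a(k)^2}\big(w(k)-w^*(k)\big)\le0\quad(w\in\mathcal W).$$

Thus Lemma 1 applies, and the second sum in (A.1) is nonnegative. The minimax risk is therefore at least

$$(1-o(1))\sum_k\lambda_k/a(k)=(1-o(1))F(W,w^*).$$

Uniformly drawn stripes give $w_0\in\mathcal W$ with $\delta\le C\epsilon w_0(k)$ for $0<|k|<W$. Comparing with the mixture $(w^*+C\epsilon w_0)/(1+C\epsilon)$, we get

$$F(W,w^*)\ge QW^{-2\beta}+\frac{N(\lambda^W)^2}{(1+C\epsilon)n}\ge\frac{1-o(1)}{1+C\epsilon}\,\Psi(\eta n).$$

Let $\epsilon\to0$.

*Strict inequality.* We use the triangle inequality for indicator variograms (see Matheron, 1993). For $x\in\mathbb R^d$,

$$|A\triangle(A+x)|=2|A|(1-|A|)\sum_kw_A(k)(1-\cos2\pi k\cdot x),$$

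and $|A\triangle(A+2x)|\le2|A\triangle(A+x)|$. Hence $\sum w(k)(2\cos2\pi k\cdot x-\cos4\pi k\cdot x)\le1$ on $\mathcal W$. Averaging over a suitable Gaussian $x$ gives

$$\sum_kw(k)\,\Theta(k/W)\le1,\qquad\Theta(y)=2\cdot2^{-|y|^2/3}-2^{-4|y|^2/3}.$$

The function $\Theta$ is positive, and exceeds one for $0<|y|\le1$. By Cauchy–Schwarz, $\eta\le(\int\Lambda/\int\Lambda\sqrt\Theta)^2<1$. □

To prove Theorem 2 we integrate the divergence of a vector field that depends on the polar angle of $(u-t,|\nabla u|)$, where $u$ is nearly an eigenfunction. Comparison of eigenfunctions with a cosine through their gradients is classical (Payne and Stakgold, 1973; Zhong and Yang, 1984). Those arguments normalize by the maximum of $u$, whereas here only its $L^2$ norm is available.

In Lemma 2 and the proof that follows it, write $s=\sin\theta$, $c=\cos\theta$, $\alpha=2/\pi$ and $\kappa=1-\alpha$. On $[0,\pi/2]$, define

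$$\sigma=\frac\alpha{s^2}\int_0^\theta x\sin^2x\,\mathrm dx,\qquad R=\alpha(s-\theta c)-s\sigma,\qquad J=1-\alpha(c+\theta s)+c\sigma,$$

$$G=\frac1s\int_0^\theta J(x)\,\mathrm dx,\qquad B=\frac{(sG')^2}{4\sigma}.$$

The singularities at zero are removable, $J(0)=\kappa$, and $J(\pi/2)=0$. Extend these functions to $[0,\pi]$, making $J$ odd about $\pi/2$ and the others even. Then $J$, $G$, $R$ and $R/s$ are Lipschitz. From $\sigma'=\alpha\theta-2\sigma c/s$ on $(0,\pi/2)$ and symmetry, we obtain on $(0,\pi)$

$$R'=c\sigma,\qquad sJ'=-(1+c^2)\sigma,\qquad cJ-sR=|c|-\alpha+\sigma,\qquad sG'+cG=J. \tag{A.4}$$

In particular $R\ge0$, since $R(0)=R(\pi)=0$.

**Lemma 2.** *On $[0,\pi]$ we have $(|J|+\alpha B)^2+2\alpha(B+G)\le1-\alpha^2$.*

**Proof.** By symmetry, assume $\theta\le\pi/2$. Put $\epsilon=0.077$ and $q=(1+c^2)\sigma/s^2$, so that $J'=-qs$. Replacing the factor $x$ by $\sin x$ in the integral defining $\sigma$ gives

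$$q\ge\alpha q_0,\qquad q_0=\frac{(2+c)(1+c^2)}{3(1+c)^2}.$$

We have $q_0\ge9/20$, because

$$20(2+c)(1+c^2)-27(1+c)^2=5c(2c-1)^2+(33c^2-39c+13)>0.$$

Thus $q\ge9\alpha/20\ge\kappa-\epsilon$. On $[0,\pi/3]$ we have $x\le1.21\sin x$ and $q_0\le5/9$, so there $q\le1.21\cdot5\alpha/9\le\kappa+\epsilon$.

The function $D=J-\kappa c$ vanishes at $0$ and $\pi/2$, and $D'=(\kappa-q)s$. The lower bound on $q$ gives $-\epsilon c\le D\le\epsilon(1-c)$. The upper bound gives $D\ge-\epsilon(1-c)$ when $c\ge1/2$. So $|D|\le\epsilon(1-c)$ throughout.

Next, $\theta\le s(2-c)$, since the right side has derivative $1+2c(1-c)$. Consequently

$$|G-\kappa|=\Big|\frac1s\int_0^\theta D\Big|\le\epsilon\,\frac{\theta-s}s\le\epsilon(1-c),\qquad|sG'|=|D-c(G-\kappa)|\le\epsilon s^2 .$$

From $x\ge\sin x\cos x$ we get $\sigma\ge\alpha s^2/4$, and hence $\alpha B\le\epsilon^2s^2\le2\epsilon^2(1-c)$. Thus $|J|+\alpha B\le\kappa c+(\epsilon+2\epsilon^2)(1-c)$. By convexity of the square, the expression in the lemma is at most

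$$2\alpha\kappa+\kappa^2c+\{(\epsilon+2\epsilon^2)^2+4\epsilon^2+2\alpha\epsilon\}(1-c).$$

The quantity in braces is less than $0.130$, while $\kappa^2>0.132$. Finally, $2\alpha\kappa+\kappa^2=1-\alpha^2$. □

**Proof of Theorem 2.** Divide every partial derivative by $2\pi W$, so that $\Delta e_k=-(|k|/W)^2e_k$. Let $u\ne0$ be a real trigonometric polynomial with frequencies in $(1-\delta)W\le|k|\le W$, and put $\zeta=\Delta u+u$. Then

$$\int u=\int\zeta=0,\qquad\|\nabla u\|_2\le\|u\|_2,\qquad\max\{\|\zeta\|_2,\|\nabla\zeta\|_2\}\le2\delta\|u\|_2. \tag{A.5}$$

We claim that, for $|t|\le1$,

$$2\int|u-t|\le1+t^2+2\alpha^2\|u\|_2^2+C\delta\|u\|_2\min\{1,\|u\|_2/|t|\}. \tag{A.6}$$

By continuity and Sard's theorem, we may assume that $t\ne0$ is a regular value of $u$. Put $y=u-t$ and $v=|\nabla u|$, and write $(y,v)=r(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi]$. Then $r>0$ everywhere, and $r$ and $\theta$ are Lipschitz. Define

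$$P=-J+\alpha tG,\qquad Y=P(\theta)\nabla u+R(\theta)\nabla v .$$

Since $R\nabla v=(R/s)\,r^{-1}\,\nabla^2u\,\nabla u$, the field $Y$ is Lipschitz. Hence $\int\operatorname{div}Y=0$. We compute the divergence outside the null set $\{yv=0\}$.

The identity $v\Delta v+|\nabla v|^2=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u$ and the bound $|\nabla v|\le|\nabla^2u|$ give $\Delta v\ge-v-|\nabla\zeta|$. Also $\Delta u=-y-t+\zeta$. Put $\mathcal E=P\zeta-R|\nabla\zeta|$. Since $R\ge0$, (A.4) gives

$$P\Delta u+R\Delta v\ge r(|c|-\alpha+\sigma-\alpha tcG)-tP+\mathcal E. \tag{A.7}$$

For the remaining terms, note that $\nabla\theta=(c\nabla v-s\nabla u)/r$. Put $z=\nabla v\cdot\nabla u/v$ and $X=c^2+cz/r$. Using $|\nabla v|^2\ge z^2$ and $R'=c\sigma$, we find

$$\nabla\theta\cdot\nabla u=rs(X-1),\qquad R'\,\nabla\theta\cdot\nabla v\ge r\sigma(X-c^2)(X-1).$$

As $sP'=(1+c^2)\sigma+\alpha tsG'$, it follows that

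$$\begin{aligned}P'\nabla\theta\cdot\nabla u+R'\nabla\theta\cdot\nabla v&\ge r\{\sigma(X^2-1)+\alpha tsG'(X-1)\}\\&\ge-r\{\sigma+\alpha tsG'+\alpha^2t^2B\},\end{aligned} \tag{A.8}$$

where the last step minimizes over $X$. Adding (A.7) and (A.8) yields

$$\operatorname{div}Y\ge|y|-\alpha r(1+tJ+\alpha t^2B)+tJ-\alpha t^2G+\mathcal E .$$

Apply $2ab\le a^2+b^2$ with $a=\alpha r$, and then Lemma 2:

$$\begin{aligned}2|y|-2\operatorname{div}Y+2\mathcal E&\le\alpha^2r^2+1+t^2\{(J+\alpha tB)^2+2\alpha(B+G)\}\\&\le\alpha^2r^2+1+(1-\alpha^2)t^2 .\end{aligned}$$

By (A.5), $\int r^2\le t^2+2\|u\|_2^2$. To obtain (A.6) it remains to bound $\int\mathcal E$. Let $\theta_0\in\{0,\pi\}$ be the polar angle of $(-t,0)$. Since $(y,v)=(-t,0)+(u,v)$,

$$|P(\theta)-P(\theta_0)|+R(\theta)\le C|\theta-\theta_0|\le C\min\{1,(u^2+v^2)^{1/2}/|t|\}.$$

We may subtract the constant $P(\theta_0)$ from $P$ in $\int\mathcal E$, because $\int\zeta=0$. Cauchy–Schwarz and (A.5) then give $|\int\mathcal E|\le C\delta\|u\|_2\min\{1,\|u\|_2/|t|\}$. This proves (A.6).

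Now let $S=2\cdot\mathbb 1_A-1$ and $t=-\int S$, so that $1-t^2=4|A|(1-|A|)$. Let $\Pi S$ be the projection of $S$ on the frequencies in (3.2), and put $E=\|\Pi S\|_2^2\le1-t^2$. We may assume $E>0$. Take $u=\Pi S/(2\alpha^2)$. Considering $|t|\le1/2$ and $|t|>1/2$ separately shows that the last term of (A.6) is at most $C\delta(1-t^2)$. Hence

$$\frac E{\alpha^2}+2t^2=2\int(u-t)S\le1+t^2+\frac E{2\alpha^2}+C\delta(1-t^2).$$

Thus $E\le2\alpha^2(1+C\delta)(1-t^2)$. This is (3.2), since $2\alpha^2=8/\pi^2$ and $E$ is four times its left side. Stripes give equality because they have $w_A(\pm k)=4/\pi^2$.

For (3.3) we may assume $d\ge3$. The ball of radius $\rho<1$ carries the fraction

$$\rho^d\{1+d(1-\rho^\beta)/\beta\}\le\rho^d\{1+d\log(1/\rho)\}$$

of $\int\Lambda$. Take $\rho=d^{-1/d}$, so that $1-\rho\le(\log d)/d$. Cauchy–Schwarz on the shell $\rho W\le|k|\le W$, together with (3.2), gives

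$$\eta\le\Big(\frac8{\pi^2}+C\frac{\log d}d\Big)\Big(1-\frac{1+\log d}d\Big)^{-2}.$$

This implies (3.3). □

For Theorem 3 we need to select the weights from the answers. Put $L=\log n$, $n_0=\lceil n/L\rceil$ and $n_1=n-2n_0$. Let $\lambda^j$ run over the Pinsker weights with exponent in $L^{-1}\mathbb N\cap(0,L]$ and cutoff $W_j\in[e^{\sqrt L},n^{1/(2d)}]$ such that $\log W_j\in L^{-1}\mathbb N$. There are at most $L^4$ of them. Define

$$\nu_j=\frac1{n_1}\sum_k\frac{(\lambda_k^j)^2}{w(k)},\qquad r_j=\nu_j+\sum_k(1-\lambda_k^j)^2|f_k|^2 .$$

**Lemma 3.** *In Definition 2, suppose that $|A|\le1/2$ and that $w(k)\ge c_0|k|^{-d}L^{-2}$ for $0<|k|\le\sqrt n$. There is an estimator whose risk is at most $(1+o(1))\min_jr_j+o(1/n)$, uniformly over densities in any bounded subset of $L^2$.*

**Proof.** Let $Z'$ and $Z''$ be the averages of $(Z_{ik})_k$ over two disjoint groups of $n_0$ observations. Choose $\hat\jmath$ to minimize

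$$\hat r_j=\nu_j+\sum_k\{(1-\lambda_k^j)^2-1\}Z_k'\overline{Z_k''}.$$

Apply Definition 2 with weights $\lambda^{\hat\jmath}$ to the other $n_1$ observations. By (2.1), the risk is at most $\mathbb E[r_{\hat\jmath}]$.

Let $x$ be a unit vector supported on $0<|k|<W\le n^{1/(2d)}$, and put $p=|A|$. Since $|\hat A(k)|\le p$, we have $|Z_{1k}|\le2/w(k)$. Hence $|\sum\bar x_kZ_{1k}|\le CL^2W^{3d/2}$. Moreover, $\mathbb E[(U_1-p)^2\mid A,T]\le(\|f\|_2+1)\sqrt p$ and $|\hat A(k)|^2p^{-3/2}\le w_A(k)^{1/2}$. Parseval's identity in $T$ and Jensen's inequality therefore give

$$\mathbb E\Big|\sum_k\bar x_kZ_{1k}\Big|^2\le C\sum_k|x_k|^2w(k)^{-3/2}\le CL^3W^{3d/2}.$$

Recall also that $\mathbb E|Z_{1k}|^2=1/w(k)$. By Bernstein's inequality, outside an event of probability at most $Cne^{-L^2}$,

$$\Big|\sum_k\bar x_k(Z_k'-f_k)\Big|\le\frac{CL^5W^{3d/4}}{\sqrt n},\qquad\max_{|k|<W}|Z_k'-f_k|\le\frac{CL^5W^{d/2}}{\sqrt n}. \tag{A.9}$$

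The same holds for $Z''$.

For two indices $j,l$, put $W=\max(W_j,W_l)$ and $D_k=(1-\lambda_k^j)^2-(1-\lambda_k^l)^2$. Then $D$ is supported on $|k|<W$, $|D_k|\le1$, and $\sum|D_kf_k|^2\le r_j+r_l$. We have

$$(\hat r_j-\hat r_l)-(r_j-r_l)=\sum_kD_k\bar f_k(Z_k'-f_k)+\sum_kD_kZ_k'\,\overline{(Z_k''-f_k)}.$$

Apply (A.9), conditioning on $Z'$ in the second sum. The modulus of this difference is at most

$$CL^{10}W^{-d/4}\,\frac{W^d}{\sqrt n}\Big(\sqrt{r_j+r_l}+\frac{W^d}{\sqrt n}\Big)\le CL^{12}W^{-d/4}(r_j+r_l).$$

The last step uses $\nu_j\ge(\sum_k\lambda_k^j)^2/n\ge c_0W_j^{2d}/(L^2n)$. Since $W\ge e^{\sqrt L}$, the factor multiplying $r_j+r_l$ tends to zero.

A union bound over pairs gives $r_{\hat\jmath}\le(1+o(1))\min_jr_j$, outside an event of probability at most $CL^8ne^{-L^2}$. On that event we use $r_{\hat\jmath}\le CL^2$. □

**Proof of Theorem 3.** For $m\to\infty$, let $W=W(m)$ be the minimizer in (3.1), and define $a_m$ as follows:

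$$W^{2\beta+2d}=\frac{(\beta+d)^2Qm}{\beta d\,\omega_d^2},\qquad a_m(k)=\frac{(\beta+d)\,m}{2(\beta+2d)\,\omega_d|k|^d}.$$

We have

$$M_\beta:=\int_0^1(1-r^\beta)^2r^{2d-1}\mathrm dr=\frac{\beta^2}{2d(\beta+d)(\beta+2d)},\qquad\int_0^1(1-r^\beta)r^{\beta+2d-1}\mathrm dr=\frac d\beta M_\beta .$$

Passing to Riemann sums gives

$$\sum_k\frac{\lambda_k^2}{a_m(k)}\sim\frac\beta dQW^{-2\beta},\qquad\sum_k\frac{\lambda_k(1-\lambda_k)}{a_m(k)}\sim QW^{-2\beta},\qquad\sum_k\frac{\lambda_k}{a_m(k)}\sim\Psi(m). \tag{A.10}$$

In particular, $a_m$ satisfies the hypotheses of Lemma 1.

Index the smoothness by $s=1/(2\beta+2d)$, and let $I'\subset(0,1/2)$ be the image of $I$. On $I'$, define

$$g(s)=\frac{d(\beta+d)}{2(\beta+2d)}\,h(\beta).$$

Then (3.5) says exactly that $\int_{I'}g\le1$. From now on $m=h(\beta)n/L$, so that $a_m(k)=ng(s)/(d\omega_dL|k|^d)$. Write $W_s=W(m)$.

(a) The mean spectrum $\bar w$ of the scheme does not depend on $\beta$ or $\gamma$. Combining (3.4), (A.1) and (A.10), and letting $\gamma\to1$, we get

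$$n\sum_k\frac{\lambda_k^2\,\bar w(k)}{a_m(k)^2}\ge(1-o(1))\sum_k\frac{\lambda_k^2}{a_m(k)}.$$

Put $\Gamma_s(r)=(1-r^\beta)_+^2r^{2d}/M_\beta$, so that $\int_{\mathbb R}\Gamma_s(e^x)\,\mathrm dx=1$. Since $\sum\lambda_k^2|k|^d\sim d\omega_dM_\beta W_s^{2d}$, the last inequality becomes

$$\liminf_{n\to\infty}\ L\sum_k\bar w(k)\,\Gamma_s(|k|/W_s)\ge g(s),\qquad s\in I'.$$

Let $\mathcal K\subset I'$ be a compact interval. We have $\log W_s=sL'+\ell(s)$, where $L'=\log(n/L)\sim L$ and $\ell$ is continuous. The substitution $x=\log|k|-sL'$ gives

$$L\int_{\mathcal K}\Gamma_s(|k|/W_s)\,\mathrm ds=\frac L{L'}\int_{\mathbb R}\mathbb 1_{\mathcal K}(s)\,\Gamma_s(e^{x-\ell(s)})\,\mathrm dx .$$

The right side is at most $1+o(1)$, uniformly in $k$. To see this, take any sequence $k_n$ and pass to a subsequence along which $\log|k_n|/L'\to s_0\in[0,\infty]$. The integrand is dominated by $Ce^{2dx}\mathbb 1\{x\le C\}$. Its upper limit is zero if $s_0\notin\mathcal K$, and is at most $\Gamma_{s_0}(e^{x-\ell(s_0)})$ otherwise.

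Fatou's lemma and $\sum\bar w(k)\le1$ now give $\int_{\mathcal K}g\le1$. Letting $\mathcal K$ increase to $I'$ proves (3.5).

(b) Extend $g$ to a probability density on $(0,1)$. For $n\ge3$, take the bandwidth

$$b=\tfrac14\,n^{-\Sigma},\qquad\text{where }\Sigma\text{ has density }g_n=(1-L^{-1})g+L^{-1}\mathbb 1_{(0,1)}. \tag{A.11}$$

By (C2), each question is, up to a null set, a ball of radius $b\varrho$, where $\varrho=\sup\{x:\varphi(x)\ge V\}\in(0,1]$ almost surely. Its measure is at most $1/2$.

Let $\Phi(|y|)$ be the Fourier transform of the unit ball, and put $H(x)=d\,e^{dx}\Phi(e^x)^2$. By Plancherel's identity, $H$ is a probability density on $\mathbb R$, and it is positive almost everywhere. A ball $A$ of radius $\rho\le1/4$ has

$$w_A(k)=\frac{H(\log(\rho|k|))}{d\omega_d|k|^d(1-|A|)}. \tag{A.12}$$

Let $\Xi=\log(\varrho/4)-\Xi_0$, where $\Xi_0$ has density $H$ and is independent of $\varrho$. Averaging (A.12) over the bandwidth and the mark gives

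$$w(k)\ge\frac1{d\omega_dL|k|^d}\,\mathbb E\Big[g_n\Big(\frac{\log|k|+\Xi}L\Big)\Big].$$

The thinning function enters only through $\Xi$, whose law does not depend on $n$. Since $\mathbb P(0<\Xi<1)>0$, we have $w(k)\ge c_0|k|^{-d}L^{-2}$ for $|k|\le\sqrt n$ and large $n$. So Lemma 3 applies.

Fix $\beta\in I$ and $Q>0$. Continuity of $g$ at $s$ gives $nw(k)\ge(1-o(1))a_m(k)$, uniformly for $W_s/L\le|k|\le2W_s$. The frequencies $|k|<W_s/L$ contribute at most $CW_s^{2d}/n=o(\Psi(m))$ to any $\nu_j$.

For large $n$, choose $j$ with exponent in $[\beta,\beta+1/L]$ and $W_j\in[W_s,e^{1/L}W_s]$. Its bias term is at most $QW_s^{-2\beta}$ on $\mathcal F(\beta,Q)$. By (A.10), $\nu_j\le(1+o(1))(\beta/d)QW_s^{-2\beta}$. Hence $r_j\le(1+o(1))\Psi(m)$. Since $\|f\|_2^2\le1+Q$ on $\mathcal F(\beta,Q)$, Lemma 3 gives (3.4).

Finally, for constant $h$ and $I=(0,\infty)$, the integral in (3.5) equals $h(\log2)/4$. □

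**Proof of the bound in Remark 3.** In terms of the Bessel function, $H(x)=d\,\mathrm J_{d/2}(2\pi e^x)^2$. Landau (2000) proved that $\sup_{x>0}|\mathrm J_\nu(x)|\le0.675\,\nu^{-1/3}$ for $\nu>0$. Hence $8\sup\mathrm J_{d/2}^2\le6d^{-2/3}$. If all questions are balls of radius at most $1/4$, (A.12) gives $n\bar w\le a_m$ with $m=6d^{-2/3}n$. The assertion follows from (A.1) and (A.10). □
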